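# A Short Analysis of Projection-Free Online Convex Optimization with Stochastic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Lee, Ho-Nguyen, and Lee (2023), which converts any projection-free online learner into one that handles stochastic long-term constraints. We keep their algorithm, parameters, and rates, and replace the saddle-point analysis with a bound on the multiplier itself. Squaring the dual update bounds the regret and the multiplier, and summing it bounds the constraint violation. The proof also covers a benchmark that depends on the samples. Moreover, if the dual update is made multiplicative, the analysis reduces to a telescoping identity and the violation bound improves. The drift lemma behind the main proof also treats Primal-Dual Meta-Frank-Wolfe and the case of strong duality.

## 1 Introduction

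In *online convex optimization (OCO)*, a learner repeatedly picks a point $x_t$ of a convex set $\mathcal X$ and then pays a convex loss $f_t(x_t)$ that it could not foresee. OCO with *long-term constraints* [13] adds convex functions $g_t$ whose values need to be nonpositive only in total:

$$\min_{x_1,\dots,x_T\in\mathcal X}\ \sum_{t=1}^T f_t(x_t)\quad\text{s.t.}\quad\sum_{t=1}^T g_t(x_t)\le 0.$$

The constraints are called *stochastic* when the $g_t$ are i.i.d. [19].

Projecting onto $\mathcal X$ can cost far more than minimizing a linear function over it. Lee, Ho-Nguyen, and Lee [12] therefore proposed a framework that runs an arbitrary projection-free learner on blocks of rounds and adjusts a multiplier between blocks. Their main result [12, Theorem 1] bounds its regret and violation in terms of the learner's regret exponent $\alpha$.

Their proof treats the multiplier as a second online learner. It forms an augmented Lagrangian, proves a dual regret bound against every fixed multiplier, combines this with the primal bound, and optimizes the fixed multiplier to extract the violation. We show that one can do without the Lagrangian, the dual regret bound, and the optimization. The multiplier is a slowly leaking record of past violations, so it is enough to show that it stays small.

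**Our Contributions**

1. We prove [12, Theorem 1] for the unchanged algorithm and the full range of parameters. The complete proof is Appendix A.1. It also covers a best-in-hindsight benchmark that depends on the samples, which the model of [12] allows but the original proof does not treat.

2. If one is free to change the dual update, a multiplicative rule gives an even shorter proof. Its bounds imply the rates of the main theorem, and its violation is within a logarithmic factor of the smallest regret bound.

3. The drift lemma from the first proof also gives the bounds of [12] for Primal-Dual Meta-Frank-Wolfe and the rates under strong duality. For Meta-Frank-Wolfe we redraw the random perturbations in each round (see Section 5).

Table 1 lists the results. Throughout, $\kappa=\frac{2-\alpha}{3-2\alpha}$.

| Algorithm | Setting | Regret | Violation | Statement |
|---|---|---|---|---|
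| Alg. 1 | Adversarial or stochastic | $T^{\kappa+\beta}$ | $T^{(1+\kappa-\beta)/2}$ | Theorem 1 |
| Alg. 1, multiplicative | Adversarial or stochastic | $T^{\kappa+\beta}$ | $T^{\kappa}\log T$ | Proposition 4.3 |
| Alg. 1 | Stochastic, SD | $T^{\kappa}$ | $T^{\kappa}$ | Theorem 3 |
| Alg. 2 | Smooth, adversarial | $T^{1/2+\beta}$ | $T^{3/4-\beta/2}$ | Theorem 2 |
| Alg. 2 | Smooth, stochastic, SD | $T^{1/2}$ | $T^{1/2}$ | Theorem 3 |

*Table 1: Orders of the expected regret and violation. "Adversarial" and "stochastic" describe the losses, and SD stands for strong duality.*

## 2 Related Work

**OCO with Long-Term Constraints.** The damped dual update and its saddle-point analysis come from Mahdavi et al. [13] and Jenatton et al. [10]. Our route is instead the drift-plus-penalty method of Neely [14], which Yu et al. [19] applied to stochastic constraints under Slater's condition. Our inequality (9) is a form of the one-step dual inequality of [12, 13], needed here only at the zero multiplier.

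Sinha and Vaze [17] gave a short drift analysis in which one inequality bounds the regret plus a potential, and we follow that pattern. Their argument uses a nondecreasing queue and a benchmark that is feasible in every round. Neither is available here.

Yu, Lee, and Lee [20] obtained $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation for stochastic constraints, with a benchmark independent of the samples. They use projections, adaptive step sizes, and an exponential of the signed violation minus an adaptive offset. Aggarwal [2] developed this approach for noisy constraint values. Proposition 4.3 is a black-box counterpart of these results, with the exponential replaced by the product update of Cesa-Bianchi et al. [3]. These works analyze other algorithms, and we know of no earlier proof of Theorem 1 besides the original.

**Projection-Free Online Learning and Optimization.** Hazan and Kale [7] initiated projection-free online learning. The learners of [4, 7, 8] are examples of subroutines for the framework. Later work on time-varying constraints [6, 16, 18] uses benchmarks that are feasible in every round.

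Our treatment of Meta-Frank-Wolfe [4] combines three known ideas: weighted tangent bounds for Frank-Wolfe (see [5]), the perturbed leader of Kalai and Vempala [11], and its description by a smoothed potential [1]. Our comparator sequence is online gradient descent [21] run only in the analysis, a device we take from Nemirovski et al. [15].

## 3 Online Convex Optimization with Stochastic Constraints

Let $\mathcal X\subseteq\mathbb R^d$ be compact and convex with diameter at most $R$. In round $t$ the learner chooses $x_t\in\mathcal X$ and then sees convex functions $f_t$ and $g_t=g(\cdot,\omega_t)$. The samples $\omega_t$ are i.i.d., and we write $\bar g(x)=\mathbb E\,g(x,\omega)$. As in the proofs of [12], we assume $|g_t|\le G$ on $\mathcal X$.

Let $\mathcal F_{t-1}$ describe everything that precedes the draw of $\omega_t$, including $x_t$. The sample $\omega_t$ is independent of $\mathcal F_{t-1}$. The loss $f_t$ may depend on the past and on $\omega_t$. The losses are *stochastic* if $f_t=f(\cdot,\omega_t)$.

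The feasible set $\mathcal Y=\{x\in\mathcal X:\bar g(x)\le0\}$ is assumed nonempty. The benchmark $x^*$ minimizes $\sum_{t=1}^T f_t$ over $\mathcal Y$, and

$$\operatorname{regret}(T)=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^*)\big),\qquad \operatorname{violation}(T)=\sum_{t=1}^T g_t(x_t).$$

**Remark 3.1.** This is the benchmark defined in [12, Section 3] and used in its proofs. The theorem displays there write $\min_{x\in\mathcal X}$, which must be read as a minimum over $\mathcal Y$. Indeed, for $\mathcal X=[0,1]$, $f_t(x)=-x$, and $g_t(x)=x$, the unconstrained regret and the violation always add up to $T$.

## 4 The Primal-Dual Projection-Free Framework

In this section the norm is Euclidean. A function is $D$-Lipschitz if its (sub)gradients have norm at most $D$, and $L$-smooth if its gradient is $L$-Lipschitz. Non-smooth functions are included by allowing $L=\infty$, with $0\cdot\infty=0$.

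**Definition 1 (Oracle [12]).** An online algorithm $\mathcal E$ is an $(\alpha,C_0,C_1,C_2)$-oracle, where $\alpha\in(0,1)$ and $C_0,C_1,C_2\ge0$, if on convex, $D$-Lipschitz, $L$-smooth losses $h_1,\dots,h_K$ its decisions satisfy

$$\mathbb E\Big[\sum_{k=1}^K h_k(x_k)-\min_{x\in\mathcal X}\sum_{k=1}^K h_k(x)\Big]\le(C_0+C_1D+C_2L)K^\alpha .$$

The constants do not depend on $D,L,K$. When the $f_t$ are stochastic, the guarantee is needed only for i.i.d. losses.

Split the horizon into consecutive blocks $I_1,\dots,I_Q$ of length $K$.

> **Algorithm 1 ([12]).** Set $\lambda_1=0$. For $q=1,\dots,Q$:
>
> 1. Choose $x_t$ for $t\in I_q$ by running a new copy of $\mathcal E$ on the losses $f_t+\lambda_q g_t$.
> 2. With $s_q=\sum_{t\in I_q}g_t(x_t)$, set
> $$\lambda_{q+1}=\big[(1-\theta\mu)\lambda_q+\mu s_q\big]_+.\tag{1}$$

Write $c=C_1D+C_2L\in(0,\infty)$. The parameters are those of [12], where $Q$ and $K$ are likewise taken to be integers:

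$$Q=T^{\frac{2-2\alpha}{3-2\alpha}},\quad K=T^{\frac1{3-2\alpha}},\quad 0\le\beta\le\frac{1-\alpha}{3-2\alpha},\quad \theta=3cK^\alpha T^{-\beta},\quad \mu=\frac1{\theta(Q+1)}.\tag{2}$$

They satisfy

$$QK^\alpha=K\sqrt Q=T^\kappa,\qquad \theta Q=3cT^{\kappa-\beta},\qquad \kappa+\beta\le1.\tag{3}$$

The benchmark $x^*$ may depend on $\omega_t$, so $\mathbb E[\lambda_qg_t(x^*)]$ need not be nonpositive. We therefore compare each block with a feasible point chosen before the block starts. Call $y_1,\dots,y_Q\in\mathcal Y$ *admissible* if each $y_q$ is determined by the blocks before $I_q$, and put

$$r_q=\sum_{t\in I_q}\big(f_t(x_t)-f_t(y_q)\big),\qquad b=(C_0+c)K^\alpha .$$

Note that $|r_q|\le DRK$.

**Lemma 4.1.** *Run step 1 of Algorithm 1 with any bounded multipliers $\lambda_q\ge0$, each determined by the earlier blocks.*

*(a) Every admissible sequence satisfies $\mathbb E[r_q+\lambda_qs_q]\le b\,(1+\mathbb E\lambda_q)$.*

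*(b) Some admissible sequence satisfies $\operatorname{regret}(T)\le\sum_q r_q+DRT^\kappa$ on every sample path.*

For a deterministic benchmark, part (b) is immediate with $y_q=x^*$. The next lemma is all that we need about the dual update.

**Lemma 4.2 (Drift).** *Let $\theta>0$ and $\mu=1/(\theta(n+1))$, where $n\in\{N,N+1\}$. Let $\lambda_1=0$, and let (1) hold for $q\le N$ with random $|s_q|\le S$. Suppose that bounded random variables $r_q$ satisfy*

$$\mathbb E\sum_{q\le m}\big(r_q+\lambda_qs_q-\theta\lambda_q^2\big)\le A\qquad(1\le m\le N).\tag{4}$$

*Put $U_m=\mathbb E\sum_{q\le m}r_q$, $V_m=\mathbb E\sum_{q\le m}s_q$, and $B=A+S^2/(2\theta)$. Then for $1\le m\le N$,*

$$U_m\le B,\qquad V_m\le\sqrt{8\theta N\big(B-\min\nolimits_j U_j\big)}.$$

Together the two lemmas give the main theorem.

**Theorem 1 ([12, Theorem 1]).** *Let all $f_t$ and $g_t$ be $D$-Lipschitz and $L$-smooth, and let $\mathcal E$ be an $(\alpha,C_0,C_1,C_2)$-oracle. With the parameters (2), Algorithm 1 satisfies*

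$$\mathbb E[\operatorname{regret}(T)]=O\Big(T^{\frac{2-\alpha}{3-2\alpha}+\beta}\Big),\qquad \mathbb E[\operatorname{violation}(T)]=O\Big(T^{\frac{5-3\alpha}{6-4\alpha}-\frac\beta2}\Big).$$

Lemma 4.1(a) can be written as $\mathbb E[r_q+\lambda_q(s_q-b)]\le b$. If the increment of the multiplier is *defined* to be proportional to $\lambda_q(s_q-b)$, this inequality telescopes as it stands, and Lemma 4.2 is not needed.

**Proposition 4.3.** *In the setting of Theorem 1, replace the multipliers by*

$$\lambda_1=T^\beta,\qquad\lambda_{q+1}=\lambda_q\big(1+\eta(s_q-b)\big),\qquad \eta=\frac1{2(GK+b)\sqrt Q}.\tag{5}$$

*Then*

$$\mathbb E[\operatorname{regret}(T)]=O(T^{\kappa+\beta}),\qquad\mathbb E[\operatorname{violation}(T)]=O\big(T^\kappa(1+\log T^{1-\kappa-\beta})\big).$$

Since $1+\log u\le2\sqrt u$, these bounds imply the rates of Theorem 1 for every allowed $\beta$.

## 5 Primal-Dual Meta-Frank-Wolfe for Smooth Functions

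Here $R$ bounds the $\ell_1$ diameter of $\mathcal X$. The gradients of $f_t$ and $g_t$ have $\ell_\infty$ norm at most $D$ and are $L$-Lipschitz from $\ell_1$ to $\ell_\infty$, with $L<\infty$. For $\beta\in[0,1/2)$, put $\tau=T^{1/2+\beta}$ and $\Gamma=RD\sqrt d$. The parameters of [12] are

$$K=\lfloor\tau\rfloor,\qquad\theta=\frac{12\Gamma}\tau,\qquad\mu=\frac1{\theta(T+2)},\qquad\delta=\frac1{2D\sqrt d\,\tau}.\tag{6}$$

Let $M(w)$ be a measurable choice of minimizer of $\langle w,\cdot\rangle$ over $\mathcal X$.

> **Algorithm 2.** Fix $x_0\in\mathcal X$ and set $\lambda_1=0$. For $t=1,\dots,T$:
>
> 1. Set $x_t^1=x_0$. For $k=1,\dots,K$, draw $p_t^k$ independently and uniformly from $[0,1/\delta]^d$, and set
> $$v_t^k=M\Big(p_t^k+\sum_{i<t}w_i^k\Big),\qquad x_t^{k+1}=x_t^k+\frac2{k+1}(v_t^k-x_t^k).$$
> 2. Play $x_t=x_t^{K+1}$, observe $f_t$ and $g_t$, and set $w_t^k=\nabla f_t(x_t^k)+\lambda_t\nabla g_t(x_t^k)$.
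> 3. Update $\lambda_t$ by (1) with $s_t=g_t(x_t)$.

The cube and the indexing follow [12, Appendix B.1], but there each $k$ uses one perturbation for all rounds. Then $w_t^k$ depends on that perturbation through $\lambda_t$, so the perturbed-leader bound for fixed losses does not directly apply. Redrawing is the standard remedy [9] and requires no additional linear optimization. We make no claim about the single-draw version. As usual for a randomized learner, $f_t$ is chosen without seeing the draws of round $t$.

**Lemma 5.1.** *For every random $y\in\mathcal Y$ and every $m\le T$,*

$$\mathbb E\sum_{t\le m}\big(f_t(x_t)-f_t(y)+\lambda_tg_t(x_t)-\theta\lambda_t^2\big)\le\Big(3\Gamma+2LR^2+\frac{L^2R^4}\Gamma\Big)\tau .$$

We recover the constants of [12, Theorem 2], which are

$$\bar C_1=4RD+5R^2L+\frac{(4RD+5R^2L)^2}{4\Gamma}+3\Gamma+\frac{G^2}{12\Gamma},\qquad\bar C_2=\sqrt{96\Gamma(RD+\bar C_1)}.$$

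**Theorem 2.** *Under the assumptions of this section, Algorithm 2 with the parameters (6) satisfies*

$$\mathbb E[\operatorname{regret}(T)]\le\bar C_1T^{\frac12+\beta},\qquad\mathbb E[\operatorname{violation}(T)]\le\bar C_2T^{\frac34-\frac\beta2}.$$

## 6 Stochastic Losses under Strong Duality

Let the losses be stochastic with mean $\bar f$. Suppose that $\bar f(x)+\lambda\bar g(x)$ has a saddle point $(x^\circ,\lambda^*)$ on $\mathcal X\times[0,\infty)$. The saddle inequalities, taken as $\lambda\to\infty$ and at $\lambda=0$, give

$$x^\circ\in\mathcal Y,\qquad\bar f(x)-\bar f(x^\circ)\ge-\lambda^*\bar g(x)\quad(x\in\mathcal X).\tag{7}$$

This improves the lower bound on $U_j$ that enters Lemma 4.2, and we obtain the rates of [12, Theorems 3 and 4].

**Theorem 3.** *Assume (7) and take $\beta=0$. The expected regret and violation are both $O(T^\kappa)$ in the setting of Theorem 1, and both $O(\sqrt T)$ in the setting of Theorem 2.*

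The constants for the violation depend on $\lambda^*$. The same is true in the proofs of [12], although its Theorem 4 displays the constant $\bar C_2$.

## A Performance Analysis of the Primal-Dual Framework (Algorithm 1)

### A.1 Regret and Violation: Proof of Theorem 1

**Proof of Lemma 4.1.** (a) Condition on the earlier blocks, which fixes $\lambda_q$ and $y_q$. The losses $f_t+\lambda_qg_t$ are convex, $(1+\lambda_q)D$-Lipschitz, and $(1+\lambda_q)L$-smooth. The oracle's expected regret against $y_q$ is therefore at most $b(1+\lambda_q)$. This regret equals

$$r_q+\lambda_qs_q-\lambda_q\sum_{t\in I_q}g_t(y_q),$$

and each $g_t(y_q)$ has conditional mean $\bar g(y_q)\le0$.

(b) Fix $y_1\in\mathcal Y$. Put $u_q=\sum_{t\in I_q}\nabla f_t(y_q)$ and $\sigma=R/(DK\sqrt Q)$, and let $y_{q+1}$ be the projection of $y_q-\sigma u_q$ onto the closed convex set $\mathcal Y$. This sequence is admissible, and the algorithm never computes it. Projection does not increase the distance to $x^*$, so

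$$\sum_{t\in I_q}\big(f_t(y_q)-f_t(x^*)\big)\le\langle u_q,y_q-x^*\rangle\le\frac{\|y_q-x^*\|^2-\|y_{q+1}-x^*\|^2}{2\sigma}+\frac{\sigma D^2K^2}2 .$$

The right side sums to at most $DRK\sqrt Q=DRT^\kappa$. ∎

**Proof of Lemma 4.2.** By the choice of $\mu$, the update (1) reads

$$\theta(n+1)\lambda_{q+1}=[\theta n\lambda_q+s_q]_+.\tag{8}$$

*Square it.* Using $[u]_+^2\le u^2$ and $(n+1)^2\ge n(n+2)$, and dividing by $2\theta n$, we get

$$\frac{\theta(n+2)}2\big(\lambda_{q+1}^2-\lambda_q^2\big)\le\lambda_qs_q-\theta\lambda_q^2+\frac{S^2}{2\theta n}.\tag{9}$$

Telescoping and applying (4) gives

$$U_m+\frac{\theta(n+2)}2\,\mathbb E\lambda_{m+1}^2\le B\qquad(1\le m\le N).$$

Hence $U_m\le B$ and $\mathbb E\lambda_{m+1}\le\Lambda$, where $\Lambda=\sqrt{2(B-\min_jU_j)/(\theta(n+2))}$.

*Sum it.* Since $u\le[u]_+$, equation (8) also gives $s_q\le\theta n(\lambda_{q+1}-\lambda_q)+\theta\lambda_{q+1}$. Therefore $V_m\le\theta(n+N)\Lambda$. The claim follows because $(n+N)^2\le4nN+1\le4N(n+2)$. ∎

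**Proof of Theorem 1.** Take any admissible sequence. By Lemma 4.1(a) and $b\lambda-\theta\lambda^2\le b^2/(4\theta)$, condition (4) holds with $A=Q(b+b^2/(4\theta))$. So Lemma 4.2 applies with $n=N=Q$ and $S=GK$. By (3),

$$B=(C_0+c)T^\kappa+\frac{(C_0+c)^2+2G^2}{12c}\,T^{\kappa+\beta}.$$

Now choose the sequence of Lemma 4.1(b). Since $U_j\ge-DRT$,

$$\mathbb E[\operatorname{regret}(T)]\le B+DRT^\kappa,\qquad\mathbb E[\operatorname{violation}(T)]\le\sqrt{24c\,T^{\kappa-\beta}(B+DRT)}.$$

The first bound is $O(T^{\kappa+\beta})$. As $B=O(T)$, the second is $O(T^{(1+\kappa-\beta)/2})$, and $\frac{1+\kappa}2=\frac{5-3\alpha}{6-4\alpha}$. ∎

### A.2 The Multiplicative Update: Proof of Proposition 4.3

Put $z_q=\eta(s_q-b)$. Then $|z_q|\le1/(2\sqrt Q)$, so the multipliers are positive and bounded. By (5), $\lambda_q(s_q-b)=(\lambda_{q+1}-\lambda_q)/\eta$. Summing Lemma 4.1(a) therefore gives

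$$\mathbb E\sum_qr_q+\frac{\mathbb E\lambda_{Q+1}}\eta\le Qb+\frac{\lambda_1}\eta.\tag{10}$$

Both $Qb$ and $1/\eta$ are of order $T^\kappa$, so Lemma 4.1(b) yields the regret bound.

Since $z\le\log(1+z)+z^2$ for $|z|\le\frac12$, we have $\sum_qz_q\le\log(\lambda_{Q+1}/\lambda_1)+\frac14$. By Jensen's inequality, (10), and $\sum_qr_q\ge-DRT$,

$$\mathbb E[\operatorname{violation}(T)]\le Qb+\frac1{4\eta}+\frac1\eta\log\Big(1+\frac{\eta(Qb+DRT)}{T^\beta}\Big)=O\big(T^\kappa(1+\log T^{1-\kappa-\beta})\big).\qquad∎$$

## B Performance Analysis of Primal-Dual Meta-Frank-Wolfe (Algorithm 2)

**Proof of Lemma 5.1.** Let $h_t=f_t+\lambda_tg_t$, and let $\ell_t^k(x)=h_t(x_t^k)+\langle w_t^k,x-x_t^k\rangle$ be its tangent at $x_t^k$. Sums over $t$ run from $1$ to $m$.

*Frank-Wolfe steps.* By smoothness,

$$h_t(x_t^{k+1})\le\frac{k-1}{k+1}h_t(x_t^k)+\frac2{k+1}\ell_t^k(v_t^k)+\frac{2LR^2(1+\lambda_t)}{(k+1)^2}.$$

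Multiply by $k(k+1)$, telescope, and use $K+1\ge\tau$. With the weights $\pi_k=\frac{2k}{K(K+1)}$, which sum to one, we obtain

$$h_t(x_t)\le\sum_{k=1}^K\pi_k\ell_t^k(v_t^k)+\frac{2LR^2(1+\lambda_t)}\tau.\tag{11}$$

*Perturbed leader.* Fix $k$ and omit it from $w_t^k$, $v_t^k$, and $\ell_t^k$. For $p$ uniform on $[0,1/\delta]^d$, define

$$W_t=\sum_{i\le t}w_i,\qquad\bar M(W)=\mathbb E_pM(W+p),\qquad\varphi(W)=\mathbb E_p\min_{v\in\mathcal X}\langle W+p,v\rangle .$$

Taking $v=M(W_t+p)$ in the definition of $\varphi(W_{t-1})$ gives $\langle w_t,\bar M(W_t)\rangle\le\varphi(W_t)-\varphi(W_{t-1})$. Thus, on every sample path,

$$\sum_t\langle w_t,\bar M(W_t)\rangle\le\varphi(W_m)-\varphi(0)\le\langle W_m,y\rangle+\mathbb E_p\langle p,y-M(p)\rangle\le\langle W_m,y\rangle+\frac R\delta .$$

Shifting the cube by $w_t$ changes its uniform law by at most $\delta\|w_t\|_1$ in total variation. The values of $\langle w_t,M(\cdot)\rangle$ lie in an interval of length $R\|w_t\|_\infty$. Hence

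$$\langle w_t,\bar M(W_{t-1})-\bar M(W_t)\rangle\le\delta dRD^2(1+\lambda_t)^2 .$$

The point $x_t^k$ is formed before $p_t^k$ is drawn, so $p_t^k$ is independent of $(W_{t-1},w_t)$. It follows that $\mathbb E\langle w_t,v_t\rangle=\mathbb E\langle w_t,\bar M(W_{t-1})\rangle$. Substituting the value of $\delta$ gives

$$\mathbb E\sum_t\big(\ell_t(v_t)-\ell_t(y)\big)\le2\Gamma\tau+\frac\Gamma{2\tau}\sum_t\mathbb E(1+\lambda_t)^2.\tag{12}$$

*Comparator.* Let $a_t$ be the tangent of $g_t$ at $x_t^k$, and let $\bar a_t=\mathbb E[a_t\mid\mathcal F_{t-1}]$, taken coefficientwise. By convexity, $\bar a_t\le\bar g\le0$ on $\mathcal Y$. Therefore

$$\sum_t\big(\ell_t(y)-f_t(y)\big)\le\sum_t\lambda_ta_t(y)\le Z(y),\qquad\text{where } Z=\sum_t\lambda_t(a_t-\bar a_t).$$

The affine function $Z$ is a sum of martingale differences. So $\mathbb EZ(x_0)=0$ and $\mathbb E\|\nabla Z\|_2^2\le dD^2\sum_t\mathbb E\lambda_t^2$. Since $\|y-x_0\|_2\le R$,

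$$\mathbb E\sum_t\big(\ell_t(y)-f_t(y)\big)\le\Gamma\Big(\sum_t\mathbb E\lambda_t^2\Big)^{1/2}\le\frac{\Gamma\tau}4+\frac\Gamma\tau\sum_t\mathbb E\lambda_t^2.\tag{13}$$

Average (12) and (13) with the weights $\pi_k$ and apply (11):

$$\mathbb E\sum_t\big(h_t(x_t)-f_t(y)\big)\le\frac94\Gamma\tau+\frac1\tau\sum_t\mathbb E\Big[\frac\Gamma2(1+\lambda_t)^2+\Gamma\lambda_t^2+2LR^2(1+\lambda_t)\Big].$$

We have $(1+\lambda)^2\le\frac32+3\lambda^2$ and $2LR^2\lambda\le L^2R^4/\Gamma+\Gamma\lambda^2$. The bracket is thus at most

$$\frac34\Gamma+2LR^2+\frac{L^2R^4}\Gamma+\frac72\Gamma\lambda_t^2.$$

The lemma follows from $m/\tau\le\tau$ and $7\Gamma/(2\tau)\le\theta$. ∎

**Proof of Theorem 2.** Apply Lemma 4.2 with $N=T$, $n=T+1$, $S=G$, and $r_t=f_t(x_t)-f_t(x^*)$. Lemma 5.1 supplies (4), and

$$B=\Big(3\Gamma+2LR^2+\frac{L^2R^4}\Gamma+\frac{G^2}{24\Gamma}\Big)\tau\le\bar C_1\tau .$$

This is the regret bound. Since $U_j\ge-DRT$ and $\tau\le T$, the expected violation is at most

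$$\sqrt{96\Gamma(\bar C_1+RD)\,T^2/\tau}=\bar C_2T^{3/4-\beta/2}.\qquad∎$$

## C Analysis for Stochastic Losses under Strong Duality (Section 6)

**Proof of Theorem 3.** The regret bounds are those of Theorems 1 and 2 at $\beta=0$.

For the violation, apply Lemma 4.2 as in those proofs, but with the constant comparator $x^\circ\in\mathcal Y$. The value of $B$ is unchanged. Since $\omega_t$ is independent of $x_t$, inequality (7) gives $U_j\ge-\lambda^*V_j$ for every $j$.

Let $V=\max_jV_j$. If $V\le0$, there is nothing to prove. Otherwise Lemma 4.2 gives $V^2\le8\theta N(B+\lambda^*V)$, and hence

$$\mathbb E[\operatorname{violation}(T)]\le V\le8\theta N\lambda^*+\sqrt{8\theta NB}.$$

At $\beta=0$, both $\theta N$ and $B$ are $O(T^\kappa)$ for Algorithm 1 and $O(\sqrt T)$ for Algorithm 2. ∎
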